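# What a Poisson autoregression remembers of the time before a change-point

Claude

*Autonomous unpublished manuscript*

**Abstract:** A series of counts follows a contractive Poisson autoregression after a time $k^*$ and an unknown law before it. We ask which features of this law are determined by the observations made after $k^*$. For the linear model, the answer is governed by an index $q^*\in\{0,1,2,\dots,\infty\}$, computed from the Hankel matrix of the coefficients. When $q^*$ is finite, two i.i.d. pasts give equivalent laws to the observations if their first $q^*$ moments agree, and singular laws otherwise. Every value of $q^*$ occurs. For Poisson cluster pasts, we prove a Feldman–Hájek type theorem in which finitely many cumulants decide between equivalence and singularity. As an application, we find exact conditions under which a series may be treated as stationary after a break. For a break that preserves the mean and changes the sum of the coefficients, the later observations have a law equivalent to the stationary one if and only if the Hankel matrix belongs to the Schatten class of order four.

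## 1 Introduction

Let $Y=(Y_t)_{t\in\mathbb Z}$ be a series of counts such that
$$Y_t\mid\mathcal F_{t-1}\sim\text{Poisson}(\lambda_t),\qquad \lambda_t=f(Y_{t-1},Y_{t-2},\dots)\qquad\text{for }t>k^*,\tag{1}$$
where $\mathcal F_t=\sigma(Y_s,s\le t)$ and $f$ is a contraction with Lipschitz coefficients $(\alpha_k)$. No model is imposed up to time $k^*$, and we take $k^*=0$.

This is the setting of Kengne and Ngongo (2020). They object to the common assumption that a series is stationary after a break, since the old observations keep entering $\lambda_t$. They couple $Y$ with the stationary solution of (1), and show that the maximum likelihood estimator keeps its usual behaviour when $\alpha_k=O(k^{-\gamma})$ with $\gamma>3/2$.

In that work the unknown past is a nuisance. We make it the object of inference: *if $f$ is known and $Y_1,Y_2,\dots$ are all observed, what can be learned with certainty about the law of $(Y_t)_{t\le0}$?* A special case is whether stationarity after the break can be refuted at all.

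Earlier results on forgetting compare individual histories. Brémaud and Massoulié (1996) prove stability in variation of Hawkes processes under the analogue of $\sum k\alpha_k<\infty$. The closest work is that of Gallesco, Gallo and Takahashi (2018) on chains with a finite alphabet, which builds on Johansson and Öberg (2003). They show that all histories lead to equivalent futures if and only if the differences between the transition probabilities are almost surely square summable. They also treat almost every pair of histories drawn from the stationary law. Herrera-Marín (2026) controls an unobserved stationary past by coupling, in a study of the Hawkes branching ratio.

Our question concerns two *mixtures* of histories. These can be equivalent even though almost every single history leaves a permanent trace, so the above criteria do not answer it.

Our first contribution is an answer for the linear model $f(z)=\omega+\sum_k\alpha_kz_k$. Set
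$$K_{ij}=\sum_{t\ge1}\alpha_{t+i}\alpha_{t+j},\qquad S_q=\sum_{i,j\ge0}(K_{ij})^q.\tag{2}$$
If $S_q=\infty$, the observations separate stationary pasts with different long-run cumulants of order $q$. If $S_q<\infty$, they do not separate i.i.d. pasts, or Poisson cluster pasts, whose cumulants agree below order $q$. The square summability condition of the earlier literature corresponds to $S_1<\infty$. It is thus the first of an infinite sequence of thresholds, and to our knowledge the others are new.

The second contribution concerns the change-point problem. We determine when the law of a series with a break is equivalent to that of two independent stationary pieces. Consistency results and rates in probability then pass from one model to the other.

Section 2 contains the assumptions and examples. The main results are stated in Section 3 and applied to change-points in Section 4. Section 5 gives some concluding remarks, and Section 6 contains the proofs.

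## 2 Assumptions and examples

### 2.1 Assumptions

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The $\ell^2$ norm of a vector or array is $\|\cdot\|$, and its $\ell^1$ norm is $|\cdot|$. Between laws, $\sim$ means equivalence and $\perp$ means singularity. The following condition is always in force.

**Assumption A.** There are $\underline c>0$ and $\alpha_k\ge0$ with $\rho=\sum_{k\ge1}\alpha_k<1$ such that, on $\{z\in\mathbb N_0^{\mathbb N}:\sum\alpha_kz_k<\infty\}$,
$$\underline c\le f(z)<\infty,\qquad |f(z)-f(z')|\le\sum_{k\ge1}\alpha_k|z_k-z'_k|.$$

Put $y_j=Y_{-j}$. A *past* is a law $\nu$ for $y=(y_j)_{j\ge0}$ with $\sup_jE_\nu y_j<\infty$. Almost every $y$ is then *admissible*, in the sense that
$$h_t(y)=\sum_{j\ge0}\alpha_{t+j}y_j<\infty\qquad\text{for all }t\ge1.$$
For $x\in\mathbb N_0^{\mathbb N}$, set $f_t(x,y)=f(x_{t-1},\dots,x_1,y_0,y_1,\dots)$. Let $\mathbb P_y$ be the law of $(Y_t)_{t\ge1}$ given $y$. The law of the observations is
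$$\mathbb P_\nu=\int\mathbb P_y\,\nu(dy).$$
Two conditions on a past will be used.

**Assumption T.** The $\sigma$-field $\bigcap_n\sigma(y_j,j\ge n)$ is trivial.

**Assumption C.** All moments are finite and, for each $k\ge1$,
$$\sup_{j_1}\sum_{j_2,\dots,j_k}|\operatorname{cum}(y_{j_1},\dots,y_{j_k})|<\infty.$$

Assumption C makes sense for any countable family of random variables. A stationary past that satisfies it has *long-run cumulants*
$$\sigma_q(\nu)=\lim_{n\to\infty}\frac1n\operatorname{cum}_q(y_0+\dots+y_{n-1})=\sum_{\mathbf m\in\mathbb N_0^q,\ \min\mathbf m=0}\operatorname{cum}(y_{m_1},\dots,y_{m_q}).\tag{3}$$

Under Assumption A, equation (1) on the whole of $\mathbb Z$ has a stationary solution with all moments finite. It is a causal function of a sequence of independent Poisson processes (Doukhan and Wintenberger (2008), Doukhan *et al.* (2012)). Its past therefore satisfies T.

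### 2.2 Examples

#### 2.2.1 Independent and Poisson cluster pasts

We call a past *independent* if the $y_j$ are i.i.d. with all moments finite.

We call it a *Poisson cluster past* if $y=\sum_cN_c\,c$, where $c$ runs over the nonzero finitely supported sequences of nonnegative integers, the $N_c$ are independent Poisson variables with means $\Lambda(c)$, and
$$\sup_j\sum_c\Lambda(c)\,c_j|c|^k<\infty\qquad\text{for all }k\ge0.\tag{4}$$
The cumulant array of order $k$ is then $\sum_c\Lambda(c)c^{\otimes k}$. Both classes satisfy C, and both satisfy T by Kolmogorov's zero-one law.

#### 2.2.2 Linear Poisson autoregression

Let
$$f(z)=\omega+\sum_{k\ge1}\alpha_kz_k,\qquad\omega>0.\tag{5}$$
This model has the branching description of Hawkes and Oakes (1974). An individual born at time $s$ has a Poisson$(\alpha_k)$ number of children at time $s+k$, independently over $k$ and over individuals. Let $\xi_k$ be the number of members of a family born $k$ steps after its founder, so that $\xi_0=1$. The size $|\xi|$ is the total progeny of a subcritical Poisson branching process, and has all moments finite.

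The stationary solution is the sum of independent families, with a Poisson$(\omega)$ number of founders at each time. Its past is a Poisson cluster past, for which the sum in (4) is at most $\omega E|\xi|^{k+1}$. Moreover $\sigma_q=\omega E|\xi|^q$, so
$$\sigma_1=\frac\omega{1-\rho},\qquad \sigma_2=\frac{\sigma_1}{(1-\rho)^2}.\tag{6}$$

Let $H=(\alpha_{t+j})_{t\ge1,j\ge0}$ be the Hankel matrix of the model, and let $a_j$ be its columns. Then $K_{ij}=\langle a_i,a_j\rangle\in[0,1]$, so $S_q$ is nonincreasing in $q$. We define the *memory index*
$$q^*=\sup\{q\in\mathbb N:S_q=\infty\},\qquad\sup\emptyset=0.$$
With $r_t=\sum_{k\ge t}\alpha_k$, we have
$$S_1=\sum_{t\ge1}r_t^2,\qquad \sum_{k\ge1}k\alpha_k^2=\operatorname{tr}(H^*H),\qquad S_2=\operatorname{tr}\big((H^*H)^2\big)\le\Big(\sum_{k\ge1}k\alpha_k^2\Big)^2.$$
Thus $S_2<\infty$ means that $H$ is in the Schatten class of order four.

*Hyperbolic coefficients.* If $\alpha_k=O(1/k)$, and in particular if $(\alpha_k)$ is monotone, then $\sum k\alpha_k^2<\infty$ and $q^*\le1$. For $\alpha_k\asymp k^{-\gamma}$, we get $q^*=0$ when $\gamma>3/2$, and $q^*=1$ when $1<\gamma\le3/2$.

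*Dyadic lags.* Let $\alpha_k=\epsilon k^{-\gamma}$ when $k$ is a power of two and $\alpha_k=0$ otherwise, with $\gamma>0$ and $\epsilon>0$ small. A positive integer is a difference of two powers of two in at most one way. Hence
$$S_q=\sum_{j\ge0}(K_{jj})^q+2\sum_{0\le a<b}2^a(\alpha_{2^a}\alpha_{2^b})^q,\qquad K_{jj}\asymp(j+1)^{-2\gamma}.$$
This is finite exactly when $2\gamma q>1$, so
$$q^*=\lfloor1/(2\gamma)\rfloor.$$
The choice $\alpha_{2^a}=\epsilon(a+1)^{-2}$ gives $q^*=\infty$. Every value of the index therefore occurs.

## 3 Inference on the past

We begin with a dichotomy, valid for every $f$ that satisfies Assumption A.

**Theorem 3.1.** *Let $\nu,\nu'$ satisfy T. Then either $\mathbb P_\nu\perp\mathbb P_{\nu'}$ or $\mathbb P_\nu\sim\mathbb P_{\nu'}$. In the second case, the total variation distance between the two laws of $(Y_t)_{t>n}$ tends to zero.*

A consistent test between the two pasts exists in the first case and not in the second. The main result tells which case occurs.

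**Theorem 3.2.** *Consider the linear model (5). Let $\nu,\nu'$ be stationary pasts and let $q\in\mathbb N$.*

1. *Assume $S_q=\infty$. If $\nu,\nu'$ satisfy C and $\sigma_q(\nu)\ne\sigma_q(\nu')$, then $\mathbb P_\nu\perp\mathbb P_{\nu'}$.*
2. *Assume $S_q<\infty$. If $\nu,\nu'$ are both independent pasts or both Poisson cluster pasts, and have the same joint cumulants of every order less than $q$, then $\mathbb P_\nu\sim\mathbb P_{\nu'}$.*

For an independent past, $\sigma_q$ is the $q$-th cumulant of $y_0$. The next statement follows at once.

**Corollary 3.1.** *In the linear model with $q^*<\infty$, two independent pasts give equivalent laws if their first $q^*$ moments agree, and singular laws otherwise. If $q^*=\infty$, the laws are singular as soon as one moment differs.*

For example, take the binomial$(q,1/2)$ law conditioned to be even, and the same law conditioned to be odd. Their moments first differ at order $q$. With dyadic lags, the observations tell these two pasts apart if and only if $\gamma\le1/(2q)$.

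For cluster pasts there is an exact criterion that does not need stationarity. Define arrays on $\mathbb N^k$ by
$$\Delta_k(\mathbf t)=\operatorname{cum}_{\nu'}(h_{t_1},\dots,h_{t_k})-\operatorname{cum}_{\nu}(h_{t_1},\dots,h_{t_k}).$$

**Theorem 3.3.** *Consider the linear model, and assume $\sum_j\|a_j\|^p<\infty$ for some integer $p\ge2$. For two Poisson cluster pasts, $\mathbb P_\nu\sim\mathbb P_{\nu'}$ if*
$$\|\Delta_k\|<\infty\qquad\text{for }k=1,\dots,p-1,$$
*and $\mathbb P_\nu\perp\mathbb P_{\nu'}$ otherwise.*

Since $\|a_j\|^2\le\sup_{k>j}\alpha_k$, such a $p$ exists whenever $\alpha_k=O(k^{-\gamma})$ for some $\gamma>0$. For Gaussian laws, the theorem of Feldman (1958) and Hájek (1958) involves the first two cumulants. Here the number of cumulants depends on the memory.

Nonlinear models can behave quite differently. If $\sum r_t^2<\infty$, all pasts with bounded second moments give equivalent laws. Indeed $E\sum_th_t^2<\infty$, and criterion (8) below shows that almost every $\mathbb P_y$ is equivalent to the law started from the zero history. This is just the Poisson form of the known square summability criterion, and it covers $\gamma>3/2$. At $\gamma=3/2$, a linear model retains at most the mean of an independent past, whereas a nonlinear one can retain everything.

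**Proposition 3.1.** *There is a bounded $f$ satisfying Assumption A with $\alpha_k=O(k^{-3/2})$ and with the following property. For every finite word $w$, there is a sequence of statistics of $(Y_t)_{t\ge1}$ which, for every stationary ergodic past $\nu$, converges $\mathbb P_\nu$-a.s. to $\nu(y\text{ begins with }w)$.*

## 4 Application to change-point problems

Suppose that up to time $0$ the series is the stationary Poisson autoregression associated with a function $f_0$, which satisfies Assumption A with its own coefficients. Call this past $\nu_0$, and let $\nu_1$ be the stationary past associated with $f$. Then $\mathbb P_{\nu_0}$ is the actual law after the break, and $\mathbb P_{\nu_1}$ is the stationary one. For the whole trajectory, we compare
$$\mathbb M(dy,dx)=\nu_0(dy)\,\mathbb P_y(dx)\qquad\text{and}\qquad\mathbb G=\nu_0\otimes\mathbb P_{\nu_1}.$$
The first is the change-point model. The second joins two independent stationary pieces.

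### 4.1 Linear models

**Theorem 4.1.** *Let $f_0$ and $f$ be linear, with stationary means $\mu_0,\mu_1$ and coefficient sums $\rho_0,\rho$. Let $\alpha_k$ and $S_q$ refer to $f$.*

1. *If $\mu_0\ne\mu_1$, then $\mathbb P_{\nu_0}\sim\mathbb P_{\nu_1}$ if and only if $S_1<\infty$.*
2. *If $\mu_0=\mu_1$, then $S_2<\infty$ implies $\mathbb P_{\nu_0}\sim\mathbb P_{\nu_1}$. The converse holds when $\rho_0\ne\rho$.*
3. *$\mathbb M\sim\mathbb G$ if and only if $\sum k\alpha_k^2<\infty$ and, in addition, $\mu_0=\mu_1$ or $S_1<\infty$.*

*Whenever equivalence fails, the two laws are singular.*

When $\mu_0=\mu_1$ and $\rho_0=\rho$, Theorem 3.3 supplies the exact condition in part 2, under any polynomial decay.

Consider dyadic lags with $1/4<\gamma\le1/2$ and a break that preserves the mean. Part 3 gives $\mathbb P_y\perp\mathbb P_{\nu_1}$ for $\nu_0$-almost every history $y$. Yet part 2 shows that the mixture of these laws is equivalent to $\mathbb P_{\nu_1}$. This is the effect that criteria based on single histories cannot detect.

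### 4.2 General models

For $i=0,1$, set $\bar f^{\,i}_t(x)=\int f_t(x,y)\,\nu_i(dy)$, and let
$$D(x)=\sum_{t\ge1}\Big(\sqrt{\bar f^{\,0}_t(x)}-\sqrt{\bar f^{\,1}_t(x)}\Big)^2.$$

**Theorem 4.2.** *Assume $\sum k\alpha_k^2<\infty$. If $\mathbb P_{\nu_1}(D<\infty)>0$, then $\mathbb M\sim\mathbb G$. Otherwise $\mathbb P_{\nu_0}\perp\mathbb P_{\nu_1}$. For an additive model $f(z)=\omega+\sum_k\varphi_k(z_k)$ with $\varphi_k(0)=0$, the first case occurs if and only if*
$$\sum_{t\ge1}\delta_t^2<\infty,\qquad\text{where }\ \delta_t=\sum_{k\ge t}\big(E_{\nu_0}\varphi_k(y_0)-E_{\nu_1}\varphi_k(y_0)\big).\tag{7}$$

The additive class contains the threshold models of Kengne and Ngongo (2020). For general $f$ we have $|\bar f_t^{\,0}-\bar f_t^{\,1}|=O(r_t)$, so their assumption $\gamma>3/2$ always gives $\mathbb M\sim\mathbb G$.

If $\mathbb M\sim\mathbb G$, a sequence of events has probability tending to one under $\mathbb M$ exactly when it does under $\mathbb G$, and the two laws have the same tight sequences of statistics. Time is measured from the break, so the break may lie anywhere in the sample. Hence, for fixed $f_0$ and $f$, any consistency result or $O_P$ bound that holds for two independent stationary pieces also holds for the actual process. This applies to tests, parameter estimators, estimated break dates and detection delays.

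## 5 Concluding remarks

A linear Poisson autoregression keeps a definite number of moments of an independent past, and this number can be read from its coefficients. For monotone coefficients it is zero or one, while sparse coefficients produce every larger value.

Two limitations should be noted. Part 1 of Theorem 3.2 holds for all stationary pasts with summable cumulants, but part 2 is proved only for independent pasts and for Poisson cluster pasts. For nonlinear models with $\sum k\alpha_k^2=\infty$, we have the dichotomy but no criterion.

## 6 Proofs of main results

The letter $C$ stands for finite constants that may change from line to line.

Call $g=(g_t)_{t\ge1}$ an *intensity* if $g_t:\mathbb N_0^{t-1}\to[\underline c,\infty)$ and $|g_t(x)-g_t(x')|\le\sum_{s<t}\alpha_{t-s}|x_s-x'_s|$. Let $\mathbb Q_g$ be the law on $\mathbb N_0^{\mathbb N}$ with conditional distributions Poisson$(g_t)$.

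We use the theorem of Kabanov, Liptser and Shiryaev (see Shiryaev (1996), Chapter VII, §6). The Hellinger affinity of two Poisson laws is $\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2/2)$. With $D_{g,g'}=\sum_t(\sqrt{g_t}-\sqrt{g'_t})^2$, the theorem therefore reads
$$\mathbb Q_g\ll\mathbb Q_{g'}\iff\mathbb Q_g(D_{g,g'}<\infty)=1,\qquad\quad\mathbb Q_g\perp\mathbb Q_{g'}\iff\mathbb Q_g(D_{g,g'}<\infty)=0.\tag{8}$$

### Proof of Theorem 3.1

Let $\mathcal T=\bigcap_n\sigma(x_t,t>n)$. For an event $A$, let $A^*\in\mathcal T$ be the set of sequences that differ from some element of $A$ in finitely many coordinates. Call a law $P$ *regular* if it is trivial on $\mathcal T$ and $P(A)=0$ implies $P(A^*)=0$. The theorem follows from parts (i) and (iii) of the next lemma. The use of (8) together with tail events follows Gallesco *et al.* (2018).

**Lemma 6.1.**

*(i) Two regular laws are either singular or equal on $\mathcal T$. In the second case they are equivalent, and their total variation distance on $\sigma(x_t,t>n)$ tends to zero.*

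*(ii) Every $\mathbb Q_g$ is regular.*

*(iii) If $\nu$ satisfies T, then $\mathbb P_\nu$ is regular.*

**Proof.** (i) Two trivial laws that differ on $\mathcal T$ are singular. If they agree on $\mathcal T$ and $P(A)=0$, then $P'(A)\le P'(A^*)=P(A^*)=0$. The last assertion is the reverse martingale theorem, applied to the densities with respect to $(P+P')/2$.

(ii) Let $g,g'$ be intensities with $\sup_x|g_t-g'_t|\le e_t$ and $\sum e_t<\infty$. Fix initial segments $x,x'\in\mathbb N_0^n$. Continue them by $X_t=N_t(g_t(X))$ and $X'_t=N_t(g'_t(X'))$, with common independent unit Poisson processes $N_t$. This is the coupling used by Kengne and Ngongo (2020). The finite numbers $u_t=E|X_t-X'_t|$ satisfy
$$u_t\le e_t+\sum_{s<t}\alpha_{t-s}u_s\qquad(t>n).$$
Summation gives $(1-\rho)\sum_tu_t\le|x-x'|+\sum_te_t$. The two integer sequences thus agree eventually, almost surely, and
$$\mathbb Q_g(A\mid x)=\mathbb Q_{g'}(A\mid x')\qquad\text{for }A\in\mathcal T.\tag{9}$$
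With $g=g'$, Lévy's zero-one law gives triviality on $\mathcal T$.

Next, under $\mathbb Q_g$, consider the conditional laws of $(x_t)_{t>n}$ given $x$ and given $x'$. Their intensities differ by at most $\sum_{s\le n}\alpha_{t-s}|x_s-x'_s|$, which is square summable in $t$. These laws are equivalent by (8). Every initial segment has positive probability. So if $A$ is null, each of its sections at time $n$ is null under all these conditional laws. A countable union over the sections and over $n$ shows that $A^*$ is null.

(iii) The implication $P(A)=0\Rightarrow P(A^*)=0$ passes to mixtures. Let $A\in\mathcal T$. By (ii), $\mathbb P_y(A)\in\{0,1\}$ for admissible $y$. A change in finitely many $y_j$ preserves admissibility and moves $f_t$ by a summable amount. By (9) with $n=0$, it does not change $\mathbb P_y(A)$. Hence the set of admissible $y$ with $\mathbb P_y(A)=1$ is a tail event of $y$, and T gives $\mathbb P_\nu(A)\in\{0,1\}$. ∎

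### Separation by cumulants

**Lemma 6.2.** *Let $(Z_t)_{t\in T}$ be a countable family that satisfies C under two laws $P$ and $P'$. Let $\Gamma_k$ be its cumulant array of order $k$ under $P'$ minus that under $P$. If $\|\Gamma_k\|=\infty$ for some $k$, then $P\perp P'$.*

**Proof.** For $\mathbf t\in T^l$, let $[Z_{\mathbf t}]_P$ be the Wick product, that is, the coefficient of $u_1\cdots u_l$ in the formal series $e^{\sum u_iZ_{t_i}}/E_Pe^{\sum u_iZ_{t_i}}$.

The diagram formula (Giraitis and Surgailis (1986)) expresses $E_P([Z_{\mathbf s}]_P[Z_{\mathbf t}]_P)$ as a sum over the partitions of the $2l$ indices in which every block meets both $\mathbf s$ and $\mathbf t$. Each term is the product of the joint cumulants of the blocks. By C, each block defines a matrix with bounded absolute row and column sums, hence a bounded operator between $\ell^2$ spaces. Each term is the tensor product of these operators. So for every finitely supported array $\tau$,
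$$E_P\Big(\sum_{\mathbf t}\tau(\mathbf t)[Z_{\mathbf t}]_P\Big)^2\le C\|\tau\|^2,\tag{10}$$
and the same holds with $P'$ in place of $P$.

Let $k$ be the least order with $\|\Gamma_k\|=\infty$. Comparing the two generating series gives, for $\mathbf t\in T^k$,
$$[Z_{\mathbf t}]_P=\sum_{U\subset\{1,\dots,k\}}[Z_{\mathbf t_U}]_{P'}\sum_{\pi}\prod_{B\in\pi}\Gamma_{|B|}(\mathbf t_B),$$
where $\pi$ runs over the partitions of the complement of $U$, and empty products equal one.

Put $W=\sum\tau(\mathbf t)[Z_{\mathbf t}]_P$ with $\|\tau\|=1$. The term with $U=\emptyset$ and a single block contributes $\langle\tau,\Gamma_k\rangle$. Every other term involves only arrays $\Gamma_l$ with $l<k$, which are square summable. By the Cauchy–Schwarz inequality, contracting $\tau$ against them leaves an array on $T^U$ of norm at most $C$. Hence (10) yields
$$E_PW^2\le C,\qquad E_{P'}\big(W-\langle\tau,\Gamma_k\rangle\big)^2\le C,$$
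with $C$ independent of $\tau$. We can make $\langle\tau,\Gamma_k\rangle$ arbitrarily large. By Chebyshev's inequality, the total variation distance between $P$ and $P'$ is one. ∎

We now turn to the linear model. Given $y$, let $I_s$, $s\ge1$, be independent Poisson variables with means $\eta_s=\omega+h_s(y)$. Let $\xi^{(s,i)}$ be independent copies of $\xi$, independent of $(y,I)$. The branching description gives the representation
$$Y_t=\sum_{s=1}^t\sum_{i=1}^{I_s}\xi^{(s,i)}_{t-s},\qquad t\ge1.\tag{11}$$
Define the observable residuals $Z_t=Y_t-\sum_{s=1}^{t-1}\alpha_{t-s}Y_s$.

**Lemma 6.3.** *In the linear model, if the past satisfies C, then so does the joint family $(y_j,Z_t)_{j\ge0,t\ge1}$. If $\nu,\nu'$ satisfy C and $\|\Delta_k\|=\infty$ for some $k$, then $\mathbb P_\nu\perp\mathbb P_{\nu'}$.*

**Proof.** Put $\zeta_k=\xi_k-\sum_{l=1}^k\alpha_l\xi_{k-l}$ for $k\ge0$, and $\zeta_k=0$ for $k<0$. Then $|\zeta|\le2|\xi|$ and $E\zeta_k=\mathbf 1_{k=0}$. The residuals are given by (11) with $\zeta$ in place of $\xi$. Given $y$, they are therefore compound Poisson, with
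$$\operatorname{cum}(Z_{t_1},\dots,Z_{t_l}\mid y)=\sum_{s\ge1}\eta_sM_l(s;\mathbf t),\qquad M_l(s;\mathbf t)=E\prod_{i=1}^l\zeta_{t_i-s}.$$
If any one of the $l+1$ arguments of $M_l$ is fixed, the absolute sum over the others is at most $E|\zeta|^l$. In particular, $M_l$ is a bounded operator from $\ell^2(\mathbb N)$ to $\ell^2(\mathbb N^l)$. The operator $M_1$ is the identity.

Brillinger's (1969) conditioning formula states that a joint cumulant is the sum, over partitions, of the joint cumulants of the conditional cumulants of the blocks. Conditional cumulants of order at least two vanish if they involve some $y_j$. Thus
$$\operatorname{cum}(Z_{t_1},\dots,Z_{t_k},y_{j_1},\dots,y_{j_m})=\sum_\pi\sum_{(s_B)}\operatorname{cum}\big((\eta_{s_B})_{B\in\pi},y_{j_1},\dots,y_{j_m}\big)\prod_{B\in\pi}M_{|B|}(s_B;\mathbf t_B),\tag{12}$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$.

The family $(y,\eta)$ satisfies C, because the row and column sums of $H$ are at most one. Now take absolute values in (12).

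- If $j_1$ is fixed, sum first over all the $t_i$, and then over the remaining indices.
- If $t_1$ is fixed and $1\in B_1$, sum first over $\mathbf t_B$ for $B\ne B_1$. Then sum over the $j_i$ and the $s_B$ with $B\ne B_1$. Finally, sum over $s_{B_1}$ and the rest of $\mathbf t_{B_1}$.

Each step costs a constant factor, which proves the first claim.

Take $m=0$ in (12). The difference between the cumulant arrays of $Z$ of order $k$ is
$$\sum_\pi\Big(\bigotimes_{B\in\pi}M_{|B|}\Big)\Delta_{|\pi|}.$$
Let $k$ be the least order with $\|\Delta_k\|=\infty$. The partition into singletons gives $\Delta_k$, and all other terms are square summable. Lemma 6.2 applies. ∎

The next lemma shows that a nonzero long-run cumulant cannot be cancelled by dependence in the past. Its use of positivity is in the spirit of Wiener's theorem that a function with nonnegative Fourier coefficients is square integrable if it is so near the origin.

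**Lemma 6.4.** *Let $\nu,\nu'$ be stationary and satisfy C. If $S_q<\infty$, then $\|\Delta_q\|<\infty$. The converse holds when $\sigma_q(\nu)\ne\sigma_q(\nu')$.*

**Proof.** On $\mathbb N^q$, put $R(\mathbf t)=\sum_{j\ge0}\prod_{i=1}^q\alpha_{t_i+j}$. Then $R\ge0$ and $\|R\|^2=S_q$. The sum of $R$ over any hyperplane $\{t_i=\text{const}\}$ is at most one.

For $b\in\ell^1(\mathbb N_0^q)$ and bounded $F$, write $(b\star F)(\mathbf t)=\sum_{\mathbf m}b(\mathbf m)F(\mathbf t+\mathbf m)$. Note that $b\star(b'\star F)=(b*b')\star F$, where $*$ is convolution.

Take $b(\mathbf m)=(\operatorname{cum}_{\nu'}-\operatorname{cum}_\nu)(y_{m_1},\dots,y_{m_q})$ if $\min\mathbf m=0$, and $b(\mathbf m)=0$ otherwise. This array is summable by C. Stationarity and (3) give
$$\Delta_q=b\star R,\qquad \sigma:=\sum_{\mathbf m}b(\mathbf m)=\sigma_q(\nu')-\sigma_q(\nu).$$
Hence $\|\Delta_q\|\le|b|\,S_q^{1/2}$, which is the first claim.

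Assume now that $\sigma\ne0$ and $\|\Delta_q\|<\infty$. Let $e$ be the uniform probability on $\{0,\dots,2L\}^q$, and put $d=e*b-\sigma e$. By dominated convergence, $|d|\to0$ as $L\to\infty$. Fix $L$ with $|d|\le2^{-q-1}|\sigma|$, and set $\bar R=e\star R$. We have
$$\sigma\,e\star\bar R=e\star e\star\Delta_q-d\star\bar R,\qquad (e\star\bar R)(\mathbf t)\ge2^{-q}\bar R(\mathbf t+L\mathbf 1),\tag{13}$$
where $\mathbf 1=(1,\dots,1)$. The inequality holds because $e*e\ge2^{-q}e(\cdot-L\mathbf 1)$ and $R\ge0$.

Let $\|F\|_{(n)}$ be the supremum of the $\ell^2$ norms of $F$ over all cubes of side $n$ in $\mathbb N^q$. It is finite for bounded $F$, and $\|d\star F\|_{(n)}\le|d|\,\|F\|_{(n)}$. The sum of $\bar R$ over $\{\min_it_i\le L\}$ is at most $qL$, so
$$\|\bar R\|_{(n)}\le\|\bar R(\cdot+L\mathbf 1)\|_{(n)}+qL.$$
Together with (13), this gives
$$2^{-q}|\sigma|\big(\|\bar R\|_{(n)}-qL\big)\le\|\Delta_q\|+2^{-q-1}|\sigma|\,\|\bar R\|_{(n)}.$$
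Thus $\|\bar R\|_{(n)}$ is bounded in $n$, and $\|\bar R\|<\infty$. Since $0\le R\le(2L+1)^q\bar R$, we obtain $S_q<\infty$. ∎

### Smoothing by the Poisson noise

Fix $n<m$ and a function $\phi:\mathbb N_0^{\{n+1,\dots,m\}}\to[0,1]$. For $v\in[0,\infty)^{\{n+1,\dots,m\}}$, put $\Phi(v)=E\phi(X)$, where the $X_t$ are independent Poisson$(\omega+v_t)$ variables. The point of the next bound is that it does not depend on the dimension.

**Lemma 6.5.** *The array of partial derivatives of order $k$ satisfies $\|\nabla^k\Phi(v)\|^2\le k!\,\omega^{-k}$.*

**Proof.** Let $p_\lambda$ be the Poisson mass function, and let $Q_l=\partial_\lambda^lp_\lambda/p_\lambda$ be the Charlier polynomials. Expanding the identity $\sum_xp_{\lambda+a}(x)p_{\lambda+b}(x)/p_\lambda(x)=e^{ab/\lambda}$ gives $E\,Q_lQ_{l'}=\mathbf 1_{l=l'}\,l!\,\lambda^{-l}$.

For a multi-index $\mathbf l$, we have $\partial^{\mathbf l}\Phi=E[\phi(X)\prod_tQ_{l_t}(X_t)]$, with parameter $\omega+v_t$ in coordinate $t$. Bessel's inequality gives
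$$\sum_{\mathbf l}(\partial^{\mathbf l}\Phi)^2\,\frac{\omega^{|\mathbf l|}}{\mathbf l!}\le E\phi(X)^2\le1.$$
It remains to note that $\|\nabla^k\Phi\|^2=\sum_{|\mathbf l|=k}(k!/\mathbf l!)(\partial^{\mathbf l}\Phi)^2$. ∎

Put $V=(h_t(y))_{n<t\le m}$ and
$$d_n=\sup_{m,\phi}|E_\nu\Phi(V)-E_{\nu'}\Phi(V)|.$$
This is the total variation distance between the two laws of $(I_t)_{t>n}$. In (11), the families founded up to time $n$ are almost surely finite, so removing them does not affect any tail event. Hence $|\mathbb P_\nu(A)-\mathbb P_{\nu'}(A)|\le d_n$ for $A\in\mathcal T$. For pasts that satisfy T, Lemma 6.1 now gives
$$d_n\to0\quad\Longrightarrow\quad\mathbb P_\nu\sim\mathbb P_{\nu'}.\tag{14}$$
In the next two proofs, no constant depends on $n$, $m$ or $\phi$.

### Proof of Theorem 3.3

The singular case is covered by Lemma 6.3. Assume $\|\Delta_k\|<\infty$ for $k<p$.

Let $\Lambda,\Lambda'$ define the two pasts, and put $v_c=(h_t(c))_{n<t\le m}$, so that $V=\sum_cN_cv_c$. The sum $\sum_c(\Lambda+\Lambda')(c)\|v_c\|$ is finite, because each $h_t$ has a finite mean. Also $\|v_c\|\le\sum_jc_j\|a_{j+n}\|$. By Hölder's inequality and (4),
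$$\sum_c(\Lambda+\Lambda')(c)\|v_c\|^p\le\sum_j\|a_{j+n}\|^p\sum_c(\Lambda+\Lambda')(c)\,c_j|c|^{p-1}\le C\sum_{j\ge n}\|a_j\|^p.\tag{15}$$

Let $E_u$ refer to the means $(1-u)\Lambda+u\Lambda'$. Then
$$E_1\Phi(V)-E_0\Phi(V)=\int_0^1\sum_c(\Lambda'-\Lambda)(c)\,E_u\big[\Phi(V+v_c)-\Phi(V)\big]\,du.$$
For finitely many $c$, this follows by differentiating the Poisson probabilities. The general case follows by dominated convergence, since $\Phi$ is bounded and Lipschitz.

By Taylor's formula and Lemma 6.5,
$$\Phi(V+v_c)-\Phi(V)=\sum_{k=1}^{p-1}\frac1{k!}\langle\nabla^k\Phi(V),v_c^{\otimes k}\rangle+O(\|v_c\|^p).$$
For $k<p$, the series $\sum_c(\Lambda'-\Lambda)(c)v_c^{\otimes k}$ converges absolutely, and equals the restriction of $\Delta_k$ to $\{n+1,\dots,m\}^k$. We sum over $c$ before applying the Cauchy–Schwarz inequality. Lemma 6.5 and (15) then give
$$d_n\le C\sum_{k=1}^{p-1}\big\|\Delta_k\mathbf 1_{\{\min_it_i>n\}}\big\|+C\sum_{j\ge n}\|a_j\|^p\longrightarrow0.$$
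The conclusion follows from (14). ∎

### Proof of Theorem 3.2

Under the hypotheses of part 1, Lemma 6.4 gives $\|\Delta_q\|=\infty$, and Lemma 6.3 gives singularity. For part 2 we treat the two classes separately.

*(i) Poisson cluster pasts.* We have $\sum_j\|a_j\|^{2q}\le S_q<\infty$. For $k<q$, the array $\Delta_k$ vanishes. For $k\ge q$, we have $S_k\le S_q$, so $\|\Delta_k\|<\infty$ by Lemma 6.4. Theorem 3.3 applies with $p=2q$.

*(ii) Independent pasts.* We combine moment matching, familiar for Poisson mixtures (see Wu and Yang (2016)), with an expansion in the manner of Barbour (1986).

Let $\chi,\chi'$ be the two marginal laws, and put $\chi_u=(1-u)\chi+u\chi'$. There are coefficients $b_k(u)$ such that, for every polynomial $F$ of degree less than $2q$,
$$\int F\,d(\chi'-\chi)=\sum_{k=0}^{2q-1}b_k(u)\int F^{(k)}\,d\chi_u.\tag{16}$$
Indeed, the choices $F(x)=x^l$, $0\le l<2q$, give a triangular system with diagonal entries $l!$. Its solutions $b_k(u)$ are polynomials in $u$, hence bounded on $[0,1]$. They vanish for $k<q$, because the moments of order less than $q$ agree.

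Put $v_j=(\alpha_{t+j})_{n<t\le m}$ and $V_J=\sum_{j\le J}y_jv_j$. Let $E_u$ refer to i.i.d. variables $y_j$ with law $\chi_u$. For real $x\ge0$, define
$$F_j(x)=E_u\Phi\Big(xv_j+\sum_{i\le J,\ i\ne j}y_iv_i\Big).$$
Then
$$\frac d{du}E_u\Phi(V_J)=\sum_{j\le J}\int F_j\,d(\chi'-\chi),\qquad\int F_j^{(k)}\,d\chi_u=\big\langle E_u\nabla^k\Phi(V_J),v_j^{\otimes k}\big\rangle.$$

By Lemma 6.5, $|F_j^{(2q)}|\le C\|v_j\|^{2q}$. Subtract from $F_j$ its Taylor polynomial of degree $2q-1$ at zero. The $k$-th derivative of the remainder is at most $C\|v_j\|^{2q}x^{2q-k}$ in absolute value. Therefore (16) holds for $F_j$ up to an error $O(\|v_j\|^{2q})$.

The array $E_u\nabla^k\Phi(V_J)$ does not depend on $j$. Summing over $j$ and using Lemma 6.5 again, we get
$$\Big|\frac d{du}E_u\Phi(V_J)\Big|\le C\sum_{k=q}^{2q-1}\Big\|\sum_{j\le J}v_j^{\otimes k}\Big\|+C\sum_{j\le J}\|v_j\|^{2q},$$
with $C$ independent of $J$ and $u$.

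Put $\varepsilon_n=\sum_{i,j\ge n}(K_{ij})^q$, which tends to zero. Since $0\le\langle v_i,v_j\rangle\le K_{i+n,j+n}\le1$, we have for $k\ge q$
$$\Big\|\sum_{j\le J}v_j^{\otimes k}\Big\|^2=\sum_{i,j\le J}\langle v_i,v_j\rangle^k\le\varepsilon_n,\qquad\sum_{j\le J}\|v_j\|^{2q}\le\varepsilon_n.$$
Integrate over $u$ and let $J\to\infty$ by dominated convergence. This gives $d_n\le C(\sqrt{\varepsilon_n}+\varepsilon_n)$, and (14) completes the proof. ∎

### Proof of Proposition 3.1

List the nonempty finite words on $\mathbb N_0$ as $w_1,w_2,\dots$, so that each word occurs infinitely often and $w_i$ has length at most $i$. Let $\psi_i$ be the indicator that a sequence begins with $w_i$. With $n_i=2^{i^5}$ and $\epsilon=1/20$, define
$$f(z)=1+\epsilon\sum_{i\ge1}\frac1i\sum_{n_i\le k<n_{i+1}}k^{-3/2}\,\psi_i(z_k,z_{k+1},\dots).$$
Then $1\le f\le2$. The term $(i,k)$ can involve $z_l$ only if $k\le l<k+i$, and this forces $k>l/2$. At most two values of $i$ are possible, each with at most $i$ values of $k$. The total weight of these terms is thus at most $\alpha_l:=6\epsilon l^{-3/2}$. Since $\sum\alpha_l<1$, Assumption A holds.

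In $\lambda_t$, the terms with $k+i\le t$ depend only on the observations. Subtract them and the constant $1$ from $Y_t$, and call the result $U_t$. The terms with $k<t<k+i$ contribute at most $\alpha_t$. Let $J_i$ be the set of integers in $[n_i,n_{i+1}/i)$. For $t\in J_i$,
$$U_t=(Y_t-\lambda_t)+O(t^{-3/2})+\frac\epsilon i\Big[\sum_{j\ge0}(t+j)^{-3/2}\psi_i(y_j,y_{j+1},\dots)+O\big((it)^{-1/2}\big)\Big].$$
The last error accounts for the lags $k\ge n_{i+1}$.

Fix a word $w$, let $p_w$ be its probability under $\nu$, and let $i\to\infty$ along the indices with $w_i=w$. By the ergodic theorem and summation by parts, the bracket is almost surely $2t^{-1/2}(p_w+o(1))$, uniformly on $J_i$. Put
$$L_i=\sum_{t\in J_i}\frac1t\asymp i^4,\qquad\widehat p_i=\frac i{2\epsilon L_i}\sum_{t\in J_i}\frac{U_t}{\sqrt t}.$$
The martingale differences $Y_t-\lambda_t$ contribute a centred term of variance $O(i^2/L_i)=O(i^{-2})$. These variances are summable, so the term tends to zero almost surely. The errors $O(t^{-3/2})$ contribute $O(i/n_i)$. Hence $\widehat p_i\to p_w$ almost surely along these indices. ∎

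### Proof of Theorem 4.2

We first show that, for $i=0,1$,
$$\operatorname{Var}_{\nu_i}F\le C\sum_j\ell_j^2\qquad\text{if }\ |F(y)-F(y')|\le\sum_j\ell_j|y_j-y'_j|\ \text{ and }\ \sum_j\ell_j<\infty.\tag{17}$$
The argument is the usual combination of martingale differences and coupling (see Chazottes *et al.* (2007)). By approximation in $L^2$, we may assume that $F$ depends on finitely many coordinates.

Let $(\beta_k)$ be the Lipschitz coefficients of the model that defines $\nu_i$. Put $G_0=1$ and $G_k=\sum_{l=1}^k\beta_lG_{k-l}$, so that $\sum G_k<\infty$. In the coupling of Lemma 6.1, a unit change at one time causes an expected discrepancy of at most $G_k$ after $k$ steps. Hence $F_j=E(F\mid y_j,y_{j+1},\dots)$ is Lipschitz in $y_j$, with constant $(G*\ell)_j$.

Given $y_{j+1},y_{j+2},\dots$, the variable $y_j$ is Poisson. So $E(F_j-F_{j+1})^2\le(G*\ell)_j^2\,Ey_0$. By T, $F_j\to EF$ in $L^2$. Summing over $j$ and using Young's inequality proves (17).

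Each $\bar f^{\,i}$ is an intensity. Let $\mathbb Q^i$ be the corresponding law. Apply (17) to $y\mapsto f_t(x,y)$, with $x$ fixed and $\ell_j=\alpha_{t+j}$. Since $f\ge\underline c$,
$$\iint\sum_{t\ge1}\Big(\sqrt{f_t(x,y)}-\sqrt{\bar f^{\,i}_t(x)}\Big)^2\,\mathbb Q^i(dx)\,\nu_i(dy)\le C\sum_{t\ge1}\sum_{j\ge0}\alpha_{t+j}^2=C\sum_kk\alpha_k^2<\infty.$$
By (8), $\mathbb Q^i\ll\mathbb P_y$ for $\nu_i$-almost every $y$. Both laws are regular, so they are equivalent by Lemma 6.1. Consequently $\mathbb P_{\nu_i}\sim\mathbb Q^i$.

If $\mathbb P_{\nu_1}(D<\infty)=0$, then (8) gives $\mathbb Q^0\perp\mathbb Q^1$, and so $\mathbb P_{\nu_0}\perp\mathbb P_{\nu_1}$. Otherwise $\mathbb Q^0$ and $\mathbb Q^1$ are not singular, and hence are equivalent. Then $\mathbb P_y\sim\mathbb P_{\nu_1}$ for $\nu_0$-almost every $y$, and Fubini's theorem gives $\mathbb M\sim\mathbb G$.

In the additive case, $\bar f^{\,0}_t-\bar f^{\,1}_t=\delta_t$. Thus $D=\sum_t\delta_t^2/W_t$, where $W_t=\big((\bar f^{\,0}_t)^{1/2}+(\bar f^{\,1}_t)^{1/2}\big)^2$. We have $W_t\ge4\underline c$, so (7) implies $D<\infty$.

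Conversely, suppose $s_n=\sum_{t\le n}\delta_t^2\to\infty$. The Cauchy–Schwarz inequality gives $s_n^2\le D\sum_{t\le n}\delta_t^2W_t$. The means of the $W_t$ under $\mathbb P_{\nu_1}$ are bounded. Hence $E(1/D)\le C/s_n\to0$, and $D=\infty$ almost surely. ∎

### Proof of Theorem 4.1

Both $\nu_0$ and $\nu_1$ are stationary Poisson cluster pasts. Part 1 is Theorem 3.2 with $q=1$. Part 2 is Theorem 3.2 with $q=2$: by (6), if the means are equal and $\rho_0\ne\rho$, then $\sigma_2(\nu_0)\ne\sigma_2(\nu_1)$. By Theorem 3.1, the only alternative to equivalence is singularity.

For part 3, suppose first that $\sum k\alpha_k^2<\infty$. Theorem 4.2 applies with $\delta_t=(\mu_0-\mu_1)r_t$ and gives the result.

Suppose now that $\sum k\alpha_k^2=\infty$. By Lemma 6.3, the family $(y,Z)$ satisfies C under $\mathbb M$. It also does under $\mathbb G$, where $y$ and $Z$ are independent and each satisfies C. The covariances of a Poisson cluster past are nonnegative, so
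$$\operatorname{Cov}_{\mathbb M}(Z_t,y_j)=\operatorname{Cov}_{\nu_0}(h_t,y_j)\ge\alpha_{t+j}\operatorname{Var}_{\nu_0}(y_0),\qquad\operatorname{Cov}_{\mathbb G}(Z_t,y_j)=0.$$
Here $\operatorname{Var}_{\nu_0}(y_0)>0$ and $\sum_{t,j}\alpha_{t+j}^2=\sum_kk\alpha_k^2=\infty$. Lemma 6.2 gives $\mathbb M\perp\mathbb G$. ∎
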